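# Short-Sighted Planning with a Noisy Heuristic: A Sharp Threshold for Stochastic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A short-sighted planner solves a neighborhood of its current state and trusts a heuristic for everything beyond it. We ask whether a larger neighborhood can make up for errors in the heuristic. We consider tree-shaped Stochastic Shortest Path Problems (SSPs) with at most $K$ actions per state, at least $N\ge2$ outcomes per action, and outcome probabilities bounded below. The heuristic is the optimal value plus independent, centered, sub-Gaussian errors that cannot be resampled. We prove that looking further ahead can drive the worst-case error in the estimated optimal value to zero if and only if $N\ge K$. For $N\ge K$ equally likely outcomes, we determine the best error that any algorithm can obtain from the trajectory-based short-sighted SSP with threshold $\rho$. It is $(\log 1/\rho)^{-\theta+o(1)}$, where $\theta=\log(N/K)/(2\log K)$. A new linear-time backup attains this rate, while the error of the Bellman backup does not vanish. The same threshold governs acting when non-optimal actions lose at least a fixed amount. If $N\ge K$, then $\mathrm{polylog}(T)$ states per decision suffice to act optimally for $T$ steps with high probability, at any fixed noise level. If $N<K$ and the noise is large enough, then every planner needs $e^{\Omega(T)}$ states in the worst case.

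## 1 Introduction

Probabilistic planning problems are often too large for their optimal policies to be written down. Short-sighted planning, due to Trevizan and Veloso [1, 2], keeps only a neighborhood of the current state and turns its boundary into artificial goals priced by a heuristic. In the trajectory-based model [1], the boundary consists of states whose most likely trajectory has probability below a threshold $\rho$. The resulting planner is asymptotically optimal over repeated runs, but its guarantee of avoiding dead-ends within one run is specific to the triangle tireworld. The general question is when a small neighborhood and an inaccurate heuristic contain enough information to act optimally.

One approach is to treat the errors of the heuristic as adversarial. The value computed by look-ahead is then wrong by at most the largest error on the boundary [3], and deeper look-ahead reduces how often this error is paid [4]. Without discounting, the error in the value need not shrink, since the whole heuristic may be shifted by a constant.

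Another approach is to replace the heuristic by simulation, as in sparse sampling [5] and UCT [6]. Fresh samples can be averaged, but the guarantees need trajectories as long as the effective horizon. A fixed heuristic gives the same wrong answer every time it is asked.

A third line of work treats the errors as random and persistent. Studies of look-ahead pathology show that particular backup rules can become worse with more search [7–9]. Limits for all algorithms are known in deterministic trees: a faint enough path cannot be reliably detected in a noisy regular tree [10, 11], and search with permanently faulty advice has a threshold in the fault rate [12].

In this paper, we show that chance outcomes change this picture. We study tree-shaped SSPs with independent, centered, sub-Gaussian heuristic errors. If actions have at least as many outcomes as states have actions, then look-ahead can remove noise of any size. Otherwise it cannot, whatever algorithm is used. For equally likely outcomes we also find the exact exponent of the error. To our knowledge, neither the threshold nor the exponent was known.

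A count explains the threshold. With $K$ actions and $N$ outcomes, the optimal policy reaches $N^j$ of the $(NK)^j$ states at depth $j$. Its contribution to a sum over that depth matches the noise $(NK)^{j/2}$ exactly when $N=K$. This has the form of the Kesten–Stigum bound, which governs reconstruction of a known Markov chain on a tree from very noisy leaves [13]. Here there is no prior: the values are an arbitrary solution of the Bellman equation. The main work is to turn this weak test into an estimator for all such solutions, and to prove that no estimator has a better exponent.

Section 2 fixes notation. Section 3 defines the model and states the two main theorems. Section 4 gives the planner and the upper bounds, and Section 5 gives the lower bounds. Section 6 concludes.

## 2 Background

An SSP $\mathbb S=\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ has finitely many states and actions, goal states $\mathsf G$, transition probabilities $P$ and positive costs $C$. Its optimal value is $0$ on $\mathsf G$, and elsewhere

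$$V^*(s)=\min_a Q^*(s,a),\qquad Q^*(s,a)=\sum_{s'}P(s'|s,a)\,[C(s,a,s')+V^*(s')].$$

We fix an optimal policy $\pi^*$. The SSP has *gap* $\Delta$ if $Q^*(s,a)\ge V^*(s)+\Delta$ for every non-optimal action.

The SSP is a *tree* if every state is reached from $s_0$ by exactly one sequence of actions and outcomes. We assume this except in Corollary 6(b). For a descendant $v$ of $s$, $P_{\max}(s,v)$ is the product of the transition probabilities from $s$ to $v$.

**Definition 1** (region). *A region $F$ at a non-goal state $s$ is obtained by expanding $s$ and then, possibly, further non-goal states already generated. Expanding a state generates all outcomes of all its actions. The unexpanded states of $F$ form its frontier.*

Regions are the state spaces of short-sighted SSPs on trees. The *depth-$j$ region* expands the non-goal states fewer than $j$ steps from $s$. The *trajectory-based region* $\mathsf S_{s,\rho}$ of [1] expands those with $P_{\max}(s,v)\ge\rho$.

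We write $f$ for the frontier state at which a trajectory ends, $\mathbb E_\pi$ for expectation over trajectories of $\pi$, and $\mathbb E$ for other expectations. For a function $Y$ on the frontier, let

$$MY(u)=\max_\pi \mathbb E_\pi[\,Y(f)\mid\text{start at }u\,].$$

Then $MY$ is a supermartingale under every policy. Also, $x^+=\max(x,0)$ and $x^-=(-x)^+$.

We use two standard results. First, if two priors give values of $V^*(s_0)$ at least $\delta$ apart and observations within total variation $\mathrm{TV}\le1/2$, then every estimator has expected absolute error at least $\delta/4$ on some instance (Le Cam's bound). Second, for $q\ge2$ and independent $X_i$, Rosenthal's inequalities [14] give

$$\Big\|\sum X_i\Big\|_q\le C_q\Big(\sum\|X_i\|_q^2\Big)^{1/2}\quad\text{if all }\mathbb EX_i=0, \tag{1}$$

$$\Big\|\sum X_i\Big\|_q\le C_q\Big(\sum \mathbb EX_i+\big(\sum\mathbb EX_i^q\big)^{1/q}\Big)\quad\text{if all }X_i\ge0. \tag{2}$$

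## 3 Short-Sighted SSPs with Noisy Heuristics

**Definition 2** (noisy heuristic). *A heuristic $H$ is $\sigma$-noisy if $H(s)=V^*(s)+\xi(s)$, where the $\xi(s)$ are independent, vanish on $\mathsf G$, and satisfy $\mathbb Ee^{\lambda\xi(s)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

The errors are drawn once. The planner knows $\sigma$ but not their distributions. The definition implies $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$.

**Definition 3.** *For $K,N\ge2$ and $0<p\le1/N$, the class $\mathcal T(K,N,p)$ consists of the tree SSPs in which each state has at most $K$ actions, each action has at least $N$ outcomes, and each outcome has probability at least $p$.*

The depth and the costs are unrestricted. When $p=1/N$, every action has $N$ equally likely outcomes.

**Definition 4** (minimax error). *A $\rho$-sighted estimator $\hat V$ is any randomized function of the region $\mathsf S_{s_0,\rho}$, the transitions and costs of its expanded states, and the values of $H$ on it. Let*

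$$\mathrm{Err}(\rho)=\inf_{\hat V}\ \sup\ \mathbb E|\hat V-V^*(s_0)|/\sigma,$$

*where the supremum is over $\mathcal T(K,N,p)$ and all $\sigma$-noisy heuristics.*

Solving the short-sighted SSP does not make the error vanish. Take a deep complete tree with $K$ actions, $N$ equally likely outcomes, unit costs and Gaussian errors. One step above the frontier, the Bellman backup takes the minimum of $K\ge2$ independent averages, so its mean error is at most $-\sigma/\sqrt{\pi N}$. Further backups cannot raise this mean. The bias therefore remains for every $\rho$.

**Theorem 1.** *Fix $K,N,p$, and let $\rho\to0$.*

*(a) $\mathrm{Err}(\rho)\to0$ if and only if $N\ge K$.*

*(b) If $N\ge K$ and $p=1/N$, then*

$$\mathrm{Err}(\rho)=(\log 1/\rho)^{-\theta+o(1)},\qquad \theta=\frac{\log(N/K)}{2\log K}.$$

The next theorem concerns planners that interleave search and execution. Examining a state reveals its heuristic value, actions, costs and transitions.

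**Theorem 2.** *Fix $K,N,p,\sigma,\Delta$, and consider the SSPs in $\mathcal T(K,N,p)$ with gap $\Delta$ and a $\sigma$-noisy heuristic.*

*(a) Let $N\ge K$, $T\ge1$ and $0<\beta<1$. Some planner examines $O(\log^c(2T/\beta))$ states per decision, and on every instance its first $T$ actions are all optimal with probability at least $1-\beta$. The exponent $c$ depends only on $K,N,p$, and $c\le2$ when $p=1/N$.*

*(b) Let $N<K$. There is $c'=c'(K,N)>0$ such that the following holds if $\Delta\le c'\sigma$. For every $T$ and every planner examining at most $B\ge1$ states in total, there is an instance on which its first $T$ actions are all optimal with probability $O(\sqrt B\,e^{-c'T})$.*

## 4 Self-Correcting Short-Sighted Planner

Our planner stacks short-sighted SSPs in tiers and solves them from the bottom up. It keeps a deliberately pessimistic estimate $U$. After solving a region, it compares $U$ with the heuristic values inside that region, which have not been used yet, and makes a small correction. Using independent errors for selection and for evaluation is the idea behind double estimators [15]. Here the comparison runs over all nearly greedy trajectories at once, so it can notice a good policy without identifying it.

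**Definition 5.** *A weighted generator assigns to each non-goal state $s$ a region $F$ and weights $\omega\ge0$ on $F\setminus\{s\}$, independently of $H$. The weights sum to at most $1$ along each trajectory. It has positive parameters $(L,\varphi,\varepsilon,\Gamma)$ if, for every $s$:*

1. *there are $L$ deterministic policies such that each state of $F$ is reachable under one of them;*
2. *every policy collects expected total weight at least $\varphi$;*
3. *$\sum_{v\notin\mathsf G}\omega(v)^2P_{\max}(s,v)^2\le\varepsilon^2$; and*
4. *$\mathbb Ee^{MY(s)}\le\Gamma A$ whenever the frontier variables $Y(f)$ are independent, vanish on $\mathsf G$, and satisfy $\mathbb Ee^{Y(f)}\le A$, with $A\ge1$.*

Note that $\varphi\le1$ and $\Gamma\ge1$. Condition 4 limits how much a policy can exploit the noise.

**Lemma 3.** *(a) Condition 4 holds with $\Gamma=L$, even without independence.*

*(b) In $\mathcal T(K,N,p)$, let $\bar p=1-(N-1)p$. For a depth-$t$ region and $Y$ as in condition 4,*

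$$\mathbb E\exp\big(\bar p^{-t}MY(s)\big)\le\big(K^{1/p}A\big)^{\bar p^{-t}}.$$

*In particular, condition 4 holds for these regions with $\Gamma=K^{1/p}$.*

*Proof.* (a) By convexity, $e^{MY(s)}\le\sum_fP_{\max}(s,f)e^{Y(f)}$. By condition 1, the coefficients sum to at most $L$.

(b) Every outcome has probability at most $\bar p$. For $u$ at depth $t-i$, put $c(u)=\bar p^{\,i}\ln\mathbb E\exp(\bar p^{-i}MY(u))$. Then $c\le\ln A$ on the frontier. At an expanded state, bound the maximum over actions by a sum, factor over the independent subtrees, and apply Jensen's inequality with exponents $P(u'|u,a)/\bar p\le1$. This gives $c(u)\le\bar p^{\,i}\ln K+\max_{u'}c(u')$, where $u'$ ranges over the children. Since $\sum_{i\ge1}\bar p^{\,i}\le1/p$, the inequality follows. The last claim is again Jensen's inequality. $\square$

Algorithm 1 uses the constants

$$\gamma=\frac{\varphi}{8L},\qquad r=\frac{\gamma\varphi}4,\qquad \Lambda=\ln(2\Gamma),\qquad D_*=\frac{4\sigma\varepsilon\sqrt{2\Lambda}}{\varphi},$$

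$$n=\big\lceil r^{-1}\ln(1+2L/\varepsilon^2)\big\rceil,\qquad D_k=D_*(1-r)^{k-n}\quad(0\le k\le n).$$

When $U$ is extended from the frontier by Bellman backups, the *loss* of action $a$ at $u$ is

$$\sum_{u'}P(u'|u,a)[C(u,a,u')+U(u')]-U(u)\ \ge0.$$

Let $g(v)$ be the sum of the losses along the trajectory from $s$ to $v$. An action is *greedy* if its loss is zero.

```
ESTIMATE(state s, tier k)
begin
    if s is a goal then return 0
1   (F, ω) ← GENERATE(s)
2   forall f in the frontier of F do
        if k = 0 then U(f) ← H(f) else U(f) ← ESTIMATE(f, k−1)
3   extend U to F by Bellman backups, and compute g
    if k = 0 then return U(s) + D_0/2
4   R ← { v in F \ {s} : g(v) ≤ 2γ D_{k−1} }
5   Z ← Σ_{v in R} ω(v) P_max(s,v) (U(v) − H(v))
6   return U(s) − γ (Z − φ D_{k−1}/2)
end
```

**Algorithm 1**: The self-correcting backup. The final estimate is ESTIMATE$(s,n)$. The number of arithmetic operations is linear in the number of states generated.

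Let $U_k(s)$ be the value returned at tier $k$. It depends only on the errors strictly below $s$. The aim is to keep $U_k-V^*$ in $[0,D_k]$, and we measure the two violations by

$$X_k=(U_k-V^*-D_k)^+,\qquad Y_k=(V^*-U_k)^+.$$

**Lemma 4.** *In the call that computes $U_{k+1}(s)$ for a non-goal $s$, let $\zeta=\sum_{v\in R}\omega(v)P_{\max}(s,v)\xi(v)$. Then*

$$Y_{k+1}(s)\le\big(MY_k(s)-\gamma\zeta-rD_k\big)^+, \tag{3}$$

$$X_{k+1}(s)\le\mathbb E_{\pi^*}X_k(f)+\big(\tfrac18MY_k(s)+\gamma\zeta-rD_k\big)^+. \tag{4}$$

*Proof.* Write $D=D_k$, $\tau=2\gamma D$, $y=MY_k(s)$ and $W=U-V^*$ on $F$. For a function $h$, let $\langle h\rangle=\sum_{v\in R}\omega(v)P_{\max}(s,v)h(v)$. By line 6, the new error is

$$W'=U_{k+1}(s)-V^*(s)=W(s)-\gamma\langle W\rangle+\gamma\zeta+2rD. \tag{5}$$

The Bellman equation for $V^*$ shows that $W-g$ is a supermartingale under every policy and a martingale under $\pi^*$. Following greedy actions from $u$ gives $W^-(u)\le MY_k(u)$ for every $u\in F$.

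Modify each of the $L$ policies in condition 1 so that it turns greedy as soon as its next action would take $g$ above $\tau$. The modified policies $\pi_i$ keep $g\le\tau$, and each $v\in R$ is still reachable under one of them.

Stop a trajectory at each of its states $v$ with probability $\omega(v)$, and at $f$ with the remaining probability. This is a randomized stopping time; call the stopping state $z$. For $h\ge0$ we have $\langle h\rangle\le\sum_i\mathbb E_{\pi_i}h(z)$. Optional stopping gives $\mathbb E_{\pi_i}W^-(z)\le y$ and $\mathbb E_{\pi_i}W(z)\le W(s)+\tau$. Hence

$$\langle W^-\rangle\le Ly,\qquad\langle W^+\rangle\le L\,(W(s)+\tau+y). \tag{6}$$

Now $\gamma L\le1/8$, $\gamma L\tau=rD$ and $W(s)\ge-y$. Substituting the second bound of (6) in (5) gives

$$W'\ge(1-\gamma L)W(s)-\gamma Ly+\gamma\zeta+rD\ge-y+\gamma\zeta+rD,$$

which proves (3).

For (4), let $\Omega$ be the total weight of a trajectory, and $\Omega_R$ the weight of its states in $R$. On states reachable under $\pi^*$, we have $W(v)\ge\mathbb E_{\pi^*}[W(f)-g(f)\mid v]$. By (6), the other states contribute at least $-Ly$ to $\langle W\rangle$. Thus $\langle W\rangle\ge\mathbb E_{\pi^*}[\Omega_R(W(f)-g(f))]-Ly$, and

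$$W(s)-\gamma\langle W\rangle\le\mathbb E_{\pi^*}\big[(1-\gamma\Omega_R)(W(f)-g(f))\big]+y/8.$$

Since $W(f)\le D+X_k(f)$, the expression in brackets is at most $D+X_k(f)-\gamma\Omega_RD-g(f)/2$. If $g(f)\le\tau$, then $\Omega_R=\Omega$. Otherwise $g(f)/2>\gamma D\ge\gamma\Omega D$. In both cases the expression is at most $D+X_k(f)-\gamma\Omega D$. Condition 2 gives $\gamma\,\mathbb E_{\pi^*}\Omega\ge4r$, so by (5),

$$W'\le(1-2r)D+\mathbb E_{\pi^*}X_k(f)+y/8+\gamma\zeta.$$

Subtracting $D_{k+1}=(1-r)D$ proves (4). $\square$

**Theorem 5.** *For a tree SSP, a $\sigma$-noisy heuristic and a generator as in Definition 5, every state $s$ satisfies*

$$\mathbb E|U_n(s)-V^*(s)|\le2D_*=8\sigma\,\frac\varepsilon\varphi\sqrt{2\ln(2\Gamma)}.$$

*Proof.* Let $\eta=rD_*=\gamma\sigma\varepsilon\sqrt{2\Lambda}$ and $\lambda=2\Lambda/\eta$. The choice of $n$ gives $D_0\ge D_*(1+2L/\varepsilon^2)=D_*+\lambda\sigma^2$.

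We first show that $\mathbb Ee^{\lambda Y_k(s)}\le2$ for all $s$ and $k$. This is trivial at goals. At tier $0$, the error of the Bellman backup lies between $-M(-\xi)(s)$ and $\mathbb E_{\pi^*}\xi(f)$. By condition 4,

$$\mathbb Ee^{\lambda Y_0(s)}\le1+\Gamma e^{\lambda^2\sigma^2/2-\lambda D_0/2}\le1+\Gamma e^{-\Lambda}\le2.$$

For the inductive step, condition on the errors strictly below the frontier. They determine $R$ and $MY_k(s)$. By condition 3, $\zeta$ is then centered and sub-Gaussian with parameter $\sigma\varepsilon$, so the conditional mean of $e^{-\lambda\gamma\zeta}$ is at most $e^\Lambda$. The variables $Y_k(f)$ come from disjoint subtrees, so condition 4 gives

$$\mathbb Ee^{\lambda MY_k(s)}\le2\Gamma=e^\Lambda. \tag{7}$$

Since $\lambda rD_k\ge2\Lambda$, inequality (3) yields $\mathbb Ee^{\lambda Y_{k+1}(s)}\le1+e^{\Lambda+\Lambda-2\Lambda}=2$.

Next let $x_k=\max_s\mathbb EX_k(s)$. We use $(z-a)^+\le z^2/(4a)$ for $a>0$. At tier $0$ this gives $x_0\le\sigma^2/(2D_0)\le1/(2\lambda)\le D_*/4$.

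By (7), $\Pr(\lambda MY_k(s)>\Lambda+z)\le e^{-z}$. As $\Lambda\ge\ln2$, we obtain

$$\mathbb E(MY_k(s))^2\le\frac{\Lambda^2+2\Lambda+2}{\lambda^2}\le\frac94\eta^2,\qquad\mathbb E(\gamma\zeta)^2\le\frac{\eta^2}{2\Lambda}\le\frac34\eta^2.$$

The cross term has mean zero, so $\mathbb E(\frac18MY_k(s)+\gamma\zeta)^2\le\eta^2$. The policy $\pi^*$ does not depend on the noise, and therefore (4) gives

$$x_{k+1}\le x_k+\frac{\eta^2}{4rD_k}=x_k+\frac{rD_*}4(1-r)^{n-k}.$$

Summing, $x_n\le D_*/2$. Also $\mathbb EY_n(s)\le(\ln2)/\lambda\le D_*/2$. The theorem follows from $|U_n-V^*|\le D_*+X_n+Y_n$. $\square$

**Corollary 6.** *Let the heuristic be $\sigma$-noisy.*

*(a) In any tree SSP with $|\mathsf S_{s,\rho}|\le B$ for all $s$, stacking trajectory-based regions gives expected error at most $8\sigma\rho\sqrt{2B\ln(2B)}$.*

*(b) Suppose that the SSP has at most $K$ actions per state and is layered: trajectories may merge, but all trajectories to a given non-goal state have the same length. Let $P_j(s,v)$ be the sum of the probabilities of all $j$-step action–outcome sequences from $s$ to $v$. If $\sum_{v\notin\mathsf G}P_j(s,v)^2\le\varepsilon^2$ for all $s$, then stacking depth-$j$ regions gives expected error at most $8\sigma\varepsilon\sqrt{2\ln(2K^j)}$.*

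*Proof.* In both parts put weight $1$ on the frontier, so $\varphi=1$. For (a), take $L=\Gamma=B$. Artificial goals have $P_{\max}<\rho$, so $\varepsilon=\rho\sqrt B$ is valid.

For (b), run the algorithm on the tree of trajectories with $L=\Gamma=K^j$. The proof of Theorem 5 used independence twice. Its use in condition 4 is avoided by Lemma 3(a). For $\zeta$, the errors in the frontier layer are independent of the deeper layers, and $\xi(v)$ has coefficient at most $P_j(s,v)$. $\square$

By part (a), noise can be removed whenever trajectory-based regions have size $O(\rho^{-a})$ with $a<2$. The exponent $2$ cannot be raised: the hard trees of Section 5.1 with $K=N+1$ have $a=\log(NK)/\log N$, which tends to $2$ as $N$ grows.

*Proof of the upper bounds in Theorem 1.* Use depth-$j$ regions, with $L=K^j$, $\Gamma=K^{1/p}$ and $\varphi=(Np)^j$. Select $N$ outcomes of each action, and call a state *selected* if it is reached from $s$ through selected outcomes only. Write $|v|$ for depth below $s$.

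For $1\le t\le j$, let $\omega_t(v)=\varphi/(N^{|v|}P_{\max}(s,v))$ on selected states of depth $t$ and selected goals of smaller depth, and $0$ elsewhere. These weights are at most $1$, and each trajectory meets at most one of them. Every policy collects expected weight $\varphi$, because $N^{-|v|}$ sums to $1$ over the leaves of a full $N$-ary tree. The sum in condition 3 is at most $\varphi^2(K/N)^t$.

If $N\ge K$, take $\omega=\frac1j\sum_t\omega_t$. The supports of the $\omega_t$ are disjoint outside $\mathsf G$, so $\varepsilon=\varphi/\sqrt j$ is valid. Theorem 5 gives error $O(\sigma/\sqrt j)$ using a depth that depends only on $j,K,N,p$. The region $\mathsf S_{s_0,\rho}$ contains every state of depth at most $\log_{1/p}(1/\rho)$, so $\mathrm{Err}(\rho)\to0$.

If also $p=1/N$, take $\omega=\omega_j$. Then $\varphi=1$, the error is $O(\sigma(K/N)^{j/2})=O(\sigma K^{-j\theta})$, and the depth used is $(n+1)j=O(j^2K^j)$. Taking the largest $j$ that fits gives the upper bound in (b). $\square$

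*Proof of Theorem 2(a).* Let $\lambda=2(1+\ln(2K^{1/p}))/\Delta$. Clip the estimate $U_n(v)$ built from $\omega=\frac1j\sum_t\omega_t$ to $[H(v)-h,H(v)+h]$, and let $e(v)$ be the absolute error of the result. If $|\xi(v)|\le h$, then $e(v)\le\min(|U_n(v)-V^*(v)|,2h)$. Otherwise $e(v)\le2|\xi(v)|$. Hence

$$\mathbb E\exp(\lambda e(v))\le1+\lambda e^{2\lambda h}\,\mathbb E|U_n(v)-V^*(v)|+2e^{9\lambda^2\sigma^2/2-\lambda h}.$$

Choose $h$ and then $j$ to make this at most $2$. The clipped estimator uses a constant depth $d_0$.

At state $s$, the planner solves the depth-$t$ region with these estimates on its frontier and takes the best action. Each action value is wrong by at most $Me(s)$. Call $s$ *bad* if the chosen action is not optimal. By Lemma 3(b) and Markov's inequality,

$$\Pr(s\text{ is bad})\le\Pr(Me(s)\ge\Delta/2)\le\exp(-\bar p^{-t}).$$

The visited states $s_0,s_1,\dots$ depend on the noise, so the union bound needs care. Let $d=t+d_0$ and $i'=\max(0,i-d)$. The state $s_{i'}$ is independent of the errors at depths greater than $i$, which determine the bad states of depth $i$. Given $s_{i'}$ and all errors, $s_i=v$ has probability at most $P_{\max}(s_{i'},v)$, and these numbers sum to at most $K^d$.

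The probability of any mistake in $T$ steps is therefore at most $TK^{t+d_0}\exp(-\bar p^{-t})$. This is at most $\beta$ for some $t$ with $\bar p^{-t}=O(\log(2T/\beta))$. Each decision examines $O((K/p)^t)$ states, so $c=\log(K/p)/\log(1/\bar p)$. For $p=1/N$, this is $\log(NK)/\log N\le2$. $\square$

## 5 Lower Bounds

All our hard problems have the same form. Take the complete tree of depth $T$ with $K$ actions, $N$ equally likely outcomes and unit costs. Each state $v$ of depth $T$ has one action, which leads to $N$ equally likely goals and costs $1+\delta-x(v)$, where $x(v)\in\{0,\delta\}$. A state with $x(v)=0$ acts as a dead-end with penalty $\delta$. These SSPs belong to $\mathcal T(K,N,p)$ for every $p\le1/N$.

With $w=Mx$, we have $V^*(u)=T-\mathrm{depth}(u)+1+\delta-w(u)$. We use Gaussian errors. Observing $H$ is then equivalent to observing $w$ plus independent $\mathcal N(0,\sigma^2)$ noise. If $T>\log_N(1/\rho)+1$, a $\rho$-sighted estimator has no other information about $x$.

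### 5.1 Fewer outcomes than actions

This case adapts the second-moment argument for hidden paths [10, 11] to a hidden policy.

*Proof of Theorem 1(a) for $N<K$, and of Theorem 2(b).* Choose a deterministic policy $\pi$ uniformly at random, and set $x=\delta$ exactly on the depth-$T$ states that it reaches. Then $w=\delta$ on the states reachable under $\pi$ and $w=0$ elsewhere, so the SSP has gap $\delta$.

Let $\mathcal L_\pi$ be the likelihood ratio of the observations against the instance $x\equiv0$, and let $\mathbb E_0$ denote expectation in that instance. If two independent policies $\pi,\pi'$ have $I$ reachable states of depth at most $T$ in common, then $\mathbb E_0\mathcal L_\pi\mathcal L_{\pi'}=e^{I\delta^2/\sigma^2}$.

The common states form a truncated branching process with $N$ children with probability $1/K$ and none otherwise. It is subcritical. The event $I>i$ requires $i$ independent offspring numbers to sum to at least $i$, so $\Pr(I>i)\le e^{-c_0i}$ for some $c_0>0$ independent of $T$.

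For $\delta/\sigma$ equal to a small enough constant, the $\chi^2$ divergence $\mathbb Ee^{I\delta^2/\sigma^2}-1$ is at most $1$. Thus $\mathrm{TV}\le1/2$, and Le Cam's bound gives $\mathrm{Err}(\rho)\ge\delta/(4\sigma)$ for every $\rho>0$.

For Theorem 2(b), put $\delta=\Delta$ and give the planner all of $H$ for free. Simulate it while answering $x(v)=0$ to every examination. List the depth-$T$ states that it examines, together with the one it reaches. The list has at most $B+1$ entries and depends only on $H$ and on independent randomness. The real run agrees with the simulation until it meets a state with $x=\delta$. So the real run can be optimal only if the list contains such a state.

Let $\mathcal L_v$ be the average over $\pi$ of $\mathbf 1\{\pi\text{ reaches }v\}\mathcal L_\pi$. By Cauchy–Schwarz, the probability of success is at most

$$\sum_v\mathbb E_0[\mathbf 1\{v\text{ listed}\}\mathcal L_v]\le\Big((B+1)\sum_v\mathbb E_0\mathcal L_v^2\Big)^{1/2}\le\Big((B+1)\,\mathbb E\big[Ie^{I\delta^2/\sigma^2};\,I>T\big]\Big)^{1/2}.$$

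The last step holds because two policies share at most $I$ states of depth $T$, and share none unless $I>T$. For $\delta^2/\sigma^2\le c_0/4$, the bound is $O(\sqrt B\,e^{-c_0T/4})$. It holds on average over $\pi$, hence for some $\pi$. $\square$

### 5.2 At least as many outcomes as actions

For $N\ge K$, a single hidden policy is visible against an empty background. We hide it among decoys that resemble a good policy but require luck. The decoys match its low-order marginals, in the spirit of moment matching [16] and bounded indistinguishability [17]. We then control the information that leaks upward through arbitrarily many levels.

The *value* of a set $S$ of leaves is $M\mathbf 1_S$ at the root, that is, the largest probability with which a policy reaches $S$.

**Lemma 7.** *Let $N\ge K$, fix $k$, and let $\ell=b^2+1$ with $b\to\infty$. There are a number $\alpha=K^{-\ell(1-o(1))}$ and laws $\mu_0,\mu_1$ on sets $S$ of leaves of the complete tree of depth $\ell$ such that:*

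1. *$S$ always has value $\alpha$ under $\mu_0$, and value $1$ under $\mu_1$;*
2. *$\sum_v\mu_0(v\in S)^2\le(N/K)^\ell e^{o(\ell)}$; and*
3. *$\mu_1$ is within total variation $e^{-\ell^2}$ of a law that has the same marginal as $\mu_0$ on every set of at most $k$ leaves.*

*Proof.* Cut a tree of depth $b^2$ into $b$ stages of depth $b$. Across one stage, the descendants of a state are indexed by $[K]^b\times[N]^b$. For $y\in\{0,1\}^b$, mark the root, and let each marked state at the top of stage $i$ independently mark descendants at the bottom of that stage:

- If $y_i=1$, it marks $\{a\}\times[N]^b$ for a uniformly random action sequence $a$.
- If $y_i=0$, it marks $[K]^b\times O$, where the random set $O$ contains each outcome sequence with probability $K^{-b}$ and has size at most $\lceil(N/K)^b\rceil\le2(N/K)^b$.

Let $S_y$ be the set of marked leaves, and $|y|$ the number of ones in $y$. The value of $S_y$ is at most $(2K^{-b})^{b-|y|}$, and it equals $1$ for $y=\mathbf1$. Under either rule, a given descendant is marked with probability $K^{-b}$.

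For a set $I$ of at most $k$ leaves, $h(y)=\Pr(I\subseteq S_y)$ therefore depends only on the stages in which the trajectories to $I$ branch. There are fewer than $k$ such stages. Möbius inversion gives

$$h(\mathbf1)=\sum_{|z|\le k}\ \sum_{y\le z}(-1)^{|z|-|y|}h(y)=\sum_{|y|\le k}c_yh(y),$$

where the $c_y$ do not depend on $I$, $\sum c_y=1$, and $\sum|c_y|\le(2b+2)^k$.

Put $Z=\sum c_y^+=1+\sum c_y^-$. Let $\nu_0$ draw $S_y$ with probability $c_y^+/Z$. Let $\nu_1$ draw $S_{\mathbf1}$ with probability $1/Z$ and $S_y$ with probability $c_y^-/Z$. Both give the same probability to $I\subseteq S$ whenever $|I|\le k$. By inclusion–exclusion, their marginals on $k$ leaves agree.

Take the union of $R=\lceil Z\ell^2\rceil$ independent samples from either law. The marginals still agree, and each leaf is included with probability at most $RK^{-b^2}$. Under $\nu_0$ the union has value at most $\alpha_0=R(2K^{-b})^{b-k}$. Under $\nu_1$ it has value $1$, except with probability at most $e^{-\ell^2}$. For large $b$ we have $N^{-b^2}\le\alpha_0\le1/4$.

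Finally, add one level on top. Below each outcome of action 1, place a copy of the union. Below each outcome of action 2, mark a fixed set of $\lceil\alpha_0N^{b^2}\rceil$ leaves reachable under a single policy. This fixed set has value $\alpha=\lceil\alpha_0N^{b^2}\rceil N^{-b^2}\in[\alpha_0,2\alpha_0]$.

Let $\mu_0$ be the law obtained from $\nu_0$, and $\mu_1$ the law obtained from $\nu_1$ conditioned on value $1$. Claims 1 and 3 follow. The sum in claim 2 is at most $2\alpha_0N^\ell+NR^2(N/K)^{b^2}$. Since $R$ is polynomial in $b$, both this bound and $\alpha$ have the stated size. $\square$

Total variation is too coarse to give the right exponent. Fix an integer $q\ge2$, and for laws with positive densities $f,f'$ use the Matusita metric

$$d(P,P')=\|f^{1/q}-f'^{1/q}\|_q.$$

The function $|x^{1/q}-1|^q$ is convex, so $d^q$ is jointly convex. The elementary inequalities

$$|f^{1/q}-f'^{1/q}|^q\le|f-f'|\le q\,|f^{1/q}-f'^{1/q}|\max(f,f')^{1-1/q} \tag{8}$$

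give $d^q\le2\,\mathrm{TV}$ and, by Hölder's inequality, $\mathrm{TV}\le qd$. Along a smooth path of laws $P_t$ with densities $f_t$, Minkowski's inequality gives

$$d(P_0,P_1)\le\frac1q\int_0^1\|\partial_t\ln f_t\|_{L^q(P_t)}\,dt. \tag{9}$$

In particular, shifting a vector of independent $\mathcal N(0,\sigma^2)$ variables by $h$ moves its law by at most $C\|h\|_2/\sigma$. From here on, $C$ denotes constants depending only on $q$.

For a law $\mu$ on subsets of $[m]$, let $\mu[Q,P]$ be the following law of $(y_1,\dots,y_m)$. Draw $S\sim\mu$, and then independently draw $y_v\sim P$ for $v\in S$ and $y_v\sim Q$ for $v\notin S$.

**Lemma 8.** *Let $m\ge2$ and $a_v=\mu(v\in S)$. If $P$ and $P'$ are both within total variation $m^{-q-3}$ of $Q$, then*

$$d(\mu[Q,P],\mu[Q,P'])\le C\,(\|a\|_2+m^{1/q})\,d(P,P').$$

*Proof.* Let $P_t=(1-t)P+tP'$ and $\psi=(f'-f)/f_t$. Then $\psi$ has mean zero under $P_t$, and by (8),

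$$\|\psi\|_{L^q(P_t)}\le q\,d(P,P')\min(t,1-t)^{1/q-1}.$$

This is integrable in $t$. The logarithmic derivative of the density of $\mu[Q,P_t]$ is $\Psi=\mathbb E[\sum_{v\in S}\psi(y_v)\mid y]$. By (9), it suffices to fix $t$, rescale so that $\|\psi\|_{L^q(P_t)}=1$, and prove $\|\Psi\|_q\le C(\|a\|_2+m^{1/q})$.

Call a point *typical* if $|dQ/dP_t-1|\le m^{-2}$ there. By Markov's inequality, the atypical points have probability at most $\beta=3m^{-q-1}$ under both $P_t$ and $Q$. Split $\psi=\psi_1+\psi_2$ into its restrictions to typical and atypical points.

Under $P_t$, Hölder's inequality gives $\mathbb E|\psi_2|\le\beta^{1-1/q}\le C/m$. By conditional Jensen and by (2) applied given $S$, the contribution of $\psi_2$ to $\|\Psi\|_q$ is at most $Cm^{1/q}$.

The contribution of $\psi_1$ is $\sum_v\Pr(v\in S\mid y)\psi_1(y_v)$. Under both $P_t$ and $Q$ we have $\|\psi_1\|_q\le2$ and $|\mathbb E\psi_1|\le C/m$. If all coordinates are typical, then for every $S$ the likelihood of $y$ relative to $P_t^{\otimes m}$ lies between $(1-m^{-2})^m$ and $(1+m^{-2})^m$. In that case $|\Pr(v\in S\mid y)-a_v|\le C/m$. Consequently, for every $y$,

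$$|\Pr(v\in S\mid y)-a_v|\,|\psi_1(y_v)|\le|\psi_1(y_v)|\Big(\frac Cm+\mathbf1\{y_u\text{ is atypical for some }u\ne v\}\Big).$$

By independence given $S$, the right side has norm at most $2(C/m+(m\beta)^{1/q})\le C/m$. Replacing all the posterior probabilities by the $a_v$ thus costs at most $C$.

Given $S$, the terms of $\sum_va_v\psi_1(y_v)$ are independent, and their means sum to at most $C$ in absolute value. By (1), this sum has norm at most $C(1+\|a\|_2)$. $\square$

*Proof of the lower bound in Theorem 1(b).* Fix integers $q,J\ge2$ and apply Lemma 7 with $k=q(q+J+5)$ and $b$ large. Let $m=(NK)^\ell$.

**The priors.** Cut a tree of depth $T=n\ell$ into blocks of depth $\ell$. Each block root has a type in $\{0,\dots,J\}$. A root of type $i<J$ draws a set of leaves of its block from $\mu_0$, and a root of type $J$ draws from $\mu_1$, using fresh randomness. Leaves in the set receive type $\min(i+1,J)$, and the others receive type $0$. At depth $T$, set $x=\delta$ exactly on type $J$.

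By Lemma 7(1) and induction, a state of type $i$ with $n$ levels of blocks below it has a deterministic value $w_{i,n}$, nondecreasing in $i$, with

$$w_{J,n}=\delta,\qquad w_{i,n}=\alpha w_{i+1,n-1}+(1-\alpha)w_{0,n-1}\quad(i<J).$$

So $w_{0,n}/\delta$ is the probability that $n$ independent trials with success probability $\alpha$ contain $J$ consecutive successes. Hence

$$w_{J,n}-w_{0,n}\ge\delta(1-n\alpha^J). \tag{10}$$

**The observations.** Let $P_{i,n}$ be the law of all observations at depths less than $n\ell$ when the root has type $i$. Put $e_{i,n}=d(P_{i,n},P_{i+1,n})$. Let $A\ge2$ be the factor given by Lemma 8 for $\mu_0$. For large $b$ we have $A\le m$, and by Lemma 7(2),

$$\ln A\le\ell\Big(\tfrac12\ln(N/K)+\tfrac1q\ln(NK)+o(1)\Big). \tag{11}$$

The top block has fewer than $m$ states at depths less than $\ell$, and their values lie in $[0,\delta]$. By convexity and the Gaussian shift bound, replacing their observations by pure noise moves $P_{i,n}$ by at most $\eta=C\sqrt m\,\delta/\sigma$. Choose $\delta$ so that $\eta=m^{-q-4}A^{-J}$. Apart from this independent noise, the law that remains is $\mu_0[P_{0,n-1},P_{i+1,n-1}]$ for $i<J$, and $\mu_1[P_{0,n-1},P_{J,n-1}]$ for $i=J$.

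We claim that, for all $n$ and $0\le i<J$,

$$e_{i,n}\le3\eta\,(1+A+\dots+A^{J-1-i}). \tag{12}$$

Whenever (12) holds, any two of the laws $P_{i,n}$ are within total variation $3qJ\eta A^J\le m^{-q-3}$, for large $b$.

The claim is trivial for $n=0$, since nothing is observed. Assume it for $n-1$. For $i\le J-2$, Lemma 8 gives $e_{i,n}\le2\eta+Ae_{i+1,n-1}$, which implies (12).

For $i=J-1$, we must compare $\mu_0[Q,P]$ with $\mu_1[Q,P]$, where $Q=P_{0,n-1}$ and $P=P_{J,n-1}$. Since $\mathrm{TV}(P,Q)\le m^{-2}$, the laws $P$ and $Q$ share a common component of mass $1-m^{-2}$. A sample therefore depends on $S$ only through its restriction to an independent random set of leaves, which contains each leaf independently with probability $m^{-2}$. This set has more than $k$ elements with probability at most $m^{-k}$. By Lemma 7(3),

$$e_{J-1,n}\le2\eta+\big(2m^{-k}+2e^{-\ell^2}\big)^{1/q}\le2\eta+2m^{-q-J-5}\le3\eta$$

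for large $b$. This proves (12) for every $n$.

**The exponent.** Take $n=\lfloor\alpha^{-J}/2\rfloor$. By (10) and (12), root types $0$ and $J$ have values at least $\delta/2$ apart and observations within total variation $1/2$. So $\mathrm{Err}(\rho)\ge\delta/(8\sigma)$ whenever $T=n\ell>\log_N(1/\rho)+1$.

Here $\ln T=(1+o(1))J\ell\ln K$ and $\ln(\sigma/\delta)\le J\ln A+(q+5)\ln m$. By (11),

$$\frac{\ln(\sigma/\delta)}{\ln T}\le\theta+\Big(\frac1q+\frac{q+5}J\Big)\frac{\ln(NK)}{\ln K}+o(1).$$

Given a small $\rho$, use the least $b$ for which $T$ is large enough. Consecutive values of $\ln T$ have ratio tending to $1$, so $\ln T=(1+o(1))\ln\ln(1/\rho)$. Taking $q$ large and then $J$ large makes the second term arbitrarily small. Thus $\mathrm{Err}(\rho)\ge(\log1/\rho)^{-\theta-o(1)}$. $\square$

## 6 Conclusion

We determined when look-ahead can remove independent, centered, sub-Gaussian heuristic errors in the tree SSPs of $\mathcal T(K,N,p)$: exactly when $N\ge K$. For equally likely outcomes, the self-correcting backup attains the optimal exponent. With a fixed action gap and large enough noise, the same threshold separates a polylogarithmic search per decision from an exponential one. In this sense, more chance outcomes make short-sighted planning easier.

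The constants in our planner are large, and we make no claim about its practical performance. The upper bound extends to layered SSPs under the condition of Corollary 6(b). SSPs with cycles, correlated errors, and the exact exponent for unequal outcome probabilities remain open.
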